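\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lu}{\underline{u}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The diffusion approximation can change the Markov equilibria of a reinsurance game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Two insurers buy proportional reinsurance, and each maximizes the expected utility of its lead over the other at a finite horizon. We study Markov perfect equilibria which depend on time and lead and are regular: the retentions are continuous off a closed null set and the certainty equivalents are Lipschitz. In the classical risk model we assume smooth light-tailed claim densities, a common reinsurance loading and an explicit parameter condition. We prove that there is exactly one regular equilibrium for exponential utilities, and none if a risk aversion has a jump. In the diffusion approximation, with identical portfolios and a positive minimal retention, we construct a continuum of regular equilibria for all utilities with risk aversion in an explicit range. Both sets of assumptions can hold together, however small the claims are.

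\section{Introduction}
In a reinsurance game, insurers choose their cover with an eye on each other. \cite{TZ} studied a zero-sum game of this kind whose state is the difference of two surplus processes, which we call the lead. Like most of the literature, they worked with a diffusion approximation. \cite{ET} argued that the classical risk model suits the problem better, and developed dynamic programming and viscosity solutions for the game in that model. This raises the question of whether the choice of model affects the equilibria in an essential way. For a single insurer the approximation is backed by limit theorems, see \cite{Ig} and \cite{Ba}.

In a zero-sum game all equilibria have the same payoffs. We therefore keep the dynamics and the state variable of \cite{ET}, and replace their exit functional by a concave utility of the terminal lead for each insurer. Such criteria are used by \cite{BSYY} and \cite{MLJ}, among many others. For exponential utilities one obtains an equilibrium from an ansatz and a verification theorem. This leaves open whether there are further equilibria, and what happens for other utilities.

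We answer both questions for Markov perfect equilibria which are regular in the sense of Definition~\ref{def:eq}, and the two models give different answers. In the classical model, under the assumptions of Section~2 and Condition~(C) stated there, the explicit equilibrium for exponential utilities is the only regular one (Theorem~\ref{thm:unique}). If a risk aversion has a jump, there is none, on any horizon (Theorem~\ref{thm:none}). In the diffusion approximation with identical portfolios and a positive minimal retention, there is a continuum of regular equilibria whenever the risk aversions lie in an explicit range (Theorem~\ref{thm:diff}). If the minimal retention is small, some of them remove almost all risk, so the insurers collude without using any memory. Corollary~\ref{cor} shows that these results apply together to a sequence of risk models and its diffusion limit. We make no claim about approximate equilibria, or about strategies which depend on the two surpluses separately.

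The difficulty in the classical model is that the Bellman equations form a first-order system without a comparison principle. For deterministic games, \cite{BS} observed that such systems lose hyperbolicity when interests conflict. Uniqueness is known among analytic solutions \citep{PC}, and \cite{Pr} gave stationary examples with no admissible solution or with infinitely many. For general $2\times2$ conservation laws even continuous solutions need not be unique \citep{CVY}. We use the loss of hyperbolicity as the source of uniqueness. Up to the claim terms, the difference between an equilibrium value function and the explicit one is a quasiregular map of the plane. Determinant inequalities of this type were used by \cite{Sv} for differential inclusions, and our weighted estimate follows the idea of \cite{Ca}.

In diffusion games with uncontrolled nondegenerate noise the Bellman system is semilinear and parabolic \citep{Fr}. Continua of Markov equilibria are familiar on an infinite horizon \citep{TM}. On a finite horizon, \cite{Wa} found continua for exceptional terminal payoffs in a game where uniqueness is generic. Our equilibria persist when the utilities are perturbed, and they arise because the retentions control the variance. They are related to the solutions of forward-backward heat equations in \cite{Ho}. The refinement near the horizon is borrowed from the branching construction of \cite{KM}.

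Section~2 describes the two models and the game. Section~3 derives the determinant inequality and its consequences, and Section~4 proves uniqueness and non-existence in the classical model. Section~5 treats the diffusion approximation, and Section~6 gives an example.

\section{Model setup}
\subsection{The insurance model and its diffusion approximation}
Throughout, $i\in\{1,2\}$ denotes an insurer and $j$ the other one. We fix a horizon $T>0$ and numbers $0<\gamma_-\le\gamma_+$. The letters $c$ and $C$ denote positive constants which may change from line to line.

Insurer $i$ has claims $Y^i_1,Y^i_2,\dots$ with density $f_i$ and mean $\mu_i$. They occur at the jump times $T^i_n$ of a Poisson process with intensity $\lambda_i>0$. The claims and the two Poisson processes are independent. We assume that $f_i\in C^2(0,\infty)$ and, for some $\gamma'>\gamma_+$,
\begin{equation}\label{eq:density}
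\int_0^\infty e^{\gamma' y}\left(f_i(y)+y|f_i'(y)|+y^2|f_i''(y)|\right)\diff y<\infty .
\end{equation}
This covers exponential and gamma claims with rate larger than $\gamma_+$.

Each insurer retains a proportion $u_i\in A=[\lu,1]$ of its claims, where $0\le\lu<1$. Reinsurance is priced by the expectation principle with a common loading $\theta>0$. Thus it costs $k_i(1-u_i)$ per unit of time, where $k_i=(1+\theta)\lambda_i\mu_i$. Controls are $A$-valued processes, predictable for the completed filtration of the claims. Started from $x$ at time $t$, the lead of insurer 1 is
\begin{equation}\label{eq:CL}
X_s=x+\int_t^s d(u_{s'})\diff s'-\sum_{t<T^1_n\le s}u^1_{T^1_n}Y^1_n+\sum_{t<T^2_n\le s}u^2_{T^2_n}Y^2_n ,
\end{equation}
where $d(u)=k_1u_1-k_2u_2$. The premium incomes contribute a further constant drift $\pi$. We have removed it by passing from $X_s$ to $X_s+\pi(T-s)$, which does not change $X_T$.

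Suppose that the two portfolios are identical, with intensity $\lambda$ and claims distributed as $Y$, with mean $\mu$. The \emph{$n$-th scaled model} has intensity $n\lambda$, claims $Y/\sqrt n$ and loading $\theta/\sqrt n$. Letting $n\to\infty$ gives the usual diffusion approximation
\begin{equation}\label{eq:diff}
\diff X_s=b\,(u^1_s-u^2_s)\diff s+\sigma\left(u^1_s\diff B^1_s-u^2_s\diff B^2_s\right),
\end{equation}
with $b=\theta\lambda\mu$, $\sigma^2=\lambda\E[Y^2]$ and independent Brownian motions $B^1,B^2$. Here we allow weak solutions. If $\lu>0$, every pair of Borel feedback controls gives a solution whose law is unique, see \citet[Section~2.6]{Kr} and \citet[Exercise~7.3.3]{SV}.

\subsection{A game between two risk-averse players}
Let $\mathcal U$ be the set of functions $U\in C^1(\R)$ with $U(\infty)=0$ such that $U'$ is positive and locally Lipschitz, and the risk aversion $-U''/U'$ lies in $[\gamma_-,\gamma_+]$ almost everywhere. Such functions satisfy
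\begin{equation}\label{eq:U}
U'(y+y')\le e^{\gamma_+|y'|}U'(y),\qquad \gamma_-|U|\le U'\le\gamma_+|U| .
\end{equation}
Put $s_1=1$ and $s_2=-1$. Insurer $i$ maximizes $\E[U_i(s_iX_T)]$, where $U_i\in\mathcal U$.

A \emph{play} from $(t,x)$ is a pair of controls together with its state process. Insurer $i$ \emph{follows} a Borel function $\hat u_i:[0,T]\times\R\to A$ if, almost surely, $u^i_s=\hat u_i(s,X_s)$ for almost all $s$. We use the same notion of equilibrium in both models.

\begin{definition}\label{def:eq}
The pair $\hat u=(\hat u_1,\hat u_2)$ is a \emph{Markov perfect equilibrium} with value functions $V_1,V_2$ if the following holds for every $(t,x)$.
\begin{enumerate}[(i)]
\item There is a play from $(t,x)$ in which both insurers follow $\hat u$, and each such play has the payoffs $V_1(t,x)$ and $V_2(t,x)$.
\item In each play from $(t,x)$ in which insurer $j$ follows $\hat u_j$, the payoff of insurer $i$ is at most $V_i(t,x)$.
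\end{enumerate}
It is a \emph{regular equilibrium} if, in addition, $\hat u$ is continuous on an open set of full measure and the certainty equivalents $U_i^{-1}(V_i)$ are Lipschitz on $[0,T]\times\R$.
\end{definition}

For the classical model we write
\begin{align*}
\mathcal I^u\varphi(t,x)&=\sum_{l=1}^2\lambda_l\,\E\left[\varphi(t,x-s_lu_lY^l)-\varphi(t,x)\right],\\
\mathcal L^u\varphi&=\partial_t\varphi+d(u)\,\partial_x\varphi+\mathcal I^u\varphi .
\end{align*}
Let $h_i(x)=U_i(s_ix)$. Just before the horizon, at lead $x$, the retentions $u$ raise the certainty equivalent of insurer $i$ at the rate
\begin{equation}\label{eq:g}
g_i(u)=k_iu_i-k_ju_j+\frac{\mathcal I^uh_i(x)}{U_i'(s_ix)} .
\end{equation}
This is the sum of a strictly concave function of $u_i$ and a function of $u_j$. Let $u_i^*\in A$ maximize the former. For exponential utilities, $g$ and $u^*$ do not depend on $x$.

\medskip\noindent\textbf{Condition (C)} holds at $x$ if $u^*\in(\lu,1)^2$ and
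\begin{equation}\label{eq:C}
g_1(v,\lu)\ge g_1(u^*),\qquad g_2(\lu,v)\ge g_2(u^*)\qquad\text{for all }v\in A .
\end{equation}
In words, an insurer whose rival buys maximal cover does at least as well as under $u^*$, whatever it retains itself. By concavity it suffices to check $v=\lu$ and $v=1$.

\section{A-priori properties of equilibrium value functions}
This section and the next concern the classical model.

\begin{lemma}\label{lem:bellman}
Let $\hat u$ be a regular equilibrium. At almost every $(t,x)$ we have $\mathcal L^{\hat u(t,x)}V_i(t,x)=0$, and $\mathcal L^uV_i(t,x)\le0$ for all $u\in A^2$ with $u_j=\hat u_j(t,x)$.
\end{lemma}

\begin{proof}
With positive probability no claim occurs. Hence, by Definition~\ref{def:eq}(i), the equation $\dot x=d(\hat u(s,x))$ has a solution from every initial point. The pairs consisting of an initial point and a solution form a Borel set. By the Jankov--von Neumann theorem we can choose solutions in a universally measurable way. Restarting them at each claim, we can continue any play so that both insurers follow $\hat u$.

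Let $(t,x)$ be an interior point at which $V$ is differentiable and near which $\hat u$ is continuous. Let $S$ be the minimum of $t+\varepsilon$ and the first claim time. Between claims, a predictable control is a deterministic function of time and the past claims \citep[Section~26]{Da}. So a play in which both insurers follow $\hat u$ is, given its past up to $S$, such a play from $(S,X_S)$. This gives $V_i(t,x)=\E[V_i(S,X_S)]$.

Now let insurer $i$ use a constant retention until $S$ while insurer $j$ follows $\hat u_j$. For small $\varepsilon$ this is possible by Peano's theorem. If both follow $\hat u$ afterwards, we obtain $V_i(t,x)\ge\E[V_i(S,X_S)]$.

In both cases the retentions before $S$ tend to a fixed $u\in A^2$ as $\varepsilon\to0$. Conditioning on the first claim gives
\[
\E[V_i(S,X_S)]=V_i(t,x)+\varepsilon\mathcal L^uV_i(t,x)+o(\varepsilon),
\]
where dominated convergence applies by \eqref{eq:density} and \eqref{eq:U}.
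\end{proof}

\begin{lemma}\label{lem:jump}
Let $\varphi$ be measurable with $|\varphi(y)|\le me^{\gamma_+y}$ for $y\ge0$, and let $I\subset(0,1]$ be a compact interval. The function $v\mapsto\E[\varphi(vY^i)]$ is bounded by $Cm$ on $[0,1]$, and its $C^2(I)$-norm is at most $C_Im$. If functions $\varphi_n$ satisfy this bound with the same $m$ and tend to zero pointwise, the $C^2(I)$-norms tend to zero.
\end{lemma}

\begin{proof}
The first bound is clear. For $v>0$ the function equals $\int\varphi(y)v^{-1}f_i(y/v)\diff y$. By \eqref{eq:density} and the continuity of dilations in $L^1$, the map $v\mapsto v^{-1}f_i(\cdot/v)$ is $C^2$ with values in $L^1(e^{\gamma_+y}\diff y)$. On $I$, its values and those of its first two derivatives form a compact set. This gives the second bound, and it makes the dominated convergence in the last statement uniform in $v$.
\end{proof}

We next study the Bellman system at a single point. Fix a lead at which (C) holds, and a compact square $I\subset(\lu,1)^2$ centred at $u^*$. Put $R_i(u)=g_i(u^*)-g_i(u)$. A \emph{perturbation} is a pair $N=(N_1,N_2)$ of functions on $A^2$, each the sum of a function of $u_1$ and a function of $u_2$, such that
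\[
\|N\|:=\sup_{A^2}|N|+\|N\|_{C^2(I)}<\infty .
\]
For $q,r\in\R^2$, which stand for the space and time derivatives, let
\begin{equation}\label{eq:G}
G_i(u)=r_i+d(u)q_i-R_i(u)+N_i(u).
\end{equation}
We call $(q,r,N)$ a \emph{Nash triple} if there is $u\in A^2$ such that, for both $i$, we have $G_i(u)=0$ and $u_i$ maximizes $G_i$ in the $i$-th variable. We write $(q\,|\,r)$ for the matrix with columns $q$ and $r$, and use the Euclidean norm for matrices.

\begin{lemma}\label{lem:det}
\begin{enumerate}[(i)]
\item There is a $C^1$ function $H$ of $q$ and $N|_I\in C^2(I)$, defined near zero, such that $r=H(q,N)$ for all Nash triples with small $|q|$ and $\|N\|$. We have $H(0,0)=0$ and, with constants $\alpha_1,\alpha_2>0$,
\begin{equation}\label{eq:lin}
H_q(0,0)\,q=-d(u^*)\,q+(-\alpha_1q_2,\ \alpha_2q_1).
\end{equation}
\item For every $L$ there are $\varepsilon,c,C>0$ with the following property. Let $(q,r,N)$ be a Nash triple with $|q|\le L$ and $\|N\|\le\varepsilon$. Let $q',r'\in\R^2$ with $|q'|\le\varepsilon$. Then $D=(q-q'\,|\,r-r')$ satisfies
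\[
\det D\ge c|D|^2-C\,|r'-H(q',N)|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R_i(u)=K_i(u_i)+E_i(u_j)$ with $K_i(u_i^*)=E_i(u_j^*)=0$. Put $y=s_ix$ and $\vartheta=\theta/(1+\theta)$. As $U_i'$ is decreasing,
\begin{equation}\label{eq:marg}
\begin{aligned}
K_i'(v)&=\lambda_i\,\E[Y^iU_i'(y-vY^i)]/U_i'(y)-k_i\ \ge\ -\vartheta k_i,\\
E_i'(v)&=k_j-\lambda_j\,\E[Y^jU_i'(y+vY^j)]/U_i'(y)\ \ge\ \vartheta k_j .
\end{aligned}
\end{equation}
Moreover $c\le K_i''\le C$ and $K_i'(u_i^*)=0$, so $K_i\ge0$.

Let $p_i=s_iq_i$. As a function of its $i$-th variable $v$, the function $G_i$ equals $k_ip_iv-K_i(v)+N_i$ up to a constant. Let $\bar u_i=\bar u_i(p_i)$ maximize $k_ip_iv-K_i(v)$ over $A$. By strong concavity, the retentions $u$ of a Nash triple satisfy
\begin{equation}\label{eq:close}
|u-\bar u|\le C\|N\|^{1/2}.
\end{equation}

(i) For small $|q|$ and $\|N\|$, \eqref{eq:close} shows that $u$ is close to $u^*$. It therefore solves $k_ip_i-K_i'(u_i)+\partial_iN_i(u)=0$ for $i=1,2$. By the implicit function theorem, $u$ is a $C^1$ function of $(q,N|_I)$. So is
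\begin{equation}\label{eq:r}
r_i=R_i(u)-N_i(u)-d(u)q_i .
\end{equation}
Differentiation gives \eqref{eq:lin} with $\alpha_i=k_jE_i'(u_j^*)/K_j''(u_j^*)$.

(ii) We first show that
\begin{equation}\label{eq:J}
J(p):=p_1R_2(\bar u)+p_2R_1(\bar u)\ge c\min\{1,|p|^2\},\qquad p\in\R^2 .
\end{equation}
Let $\underline p_i=K_i'(\lu)/k_i\in[-\vartheta,0)$, and suppose first that $p_i\ge\underline p_i$ for both $i$. The numbers $p_i$ and $\bar u_i-u_i^*$ have the same sign. So \eqref{eq:marg} and $p_j\ge-\vartheta$ give
\[
J(p)=\sum_{i=1}^2\left[p_iE_j(\bar u_i)+p_jK_i(\bar u_i)\right]
\ge\vartheta\sum_{i=1}^2\left[k_ip_i(\bar u_i-u_i^*)-K_i(\bar u_i)\right].
\]
The last bracket is the maximum of $k_ip_i(v-u_i^*)-K_i(v)$ over $v\in A$. It is at least $c\min\{1,p_i^2\}$, because $u_i^*$ is interior and $K_i(v)\le C(v-u_i^*)^2$.

If $p_i<\underline p_i$, then $\bar u_i=\lu$, and $R_j(\bar u)\le0$ by \eqref{eq:C}. Raising $p_i$ to $\underline p_i$ leaves $\bar u$ unchanged and does not increase $J$. Since $\underline p_i\ne0$, this proves \eqref{eq:J} in general.

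Now let $D_0=(q-q'\,|\,r-H(q',N))$. By \eqref{eq:lin},
\[
\det\left(\xi\,|\,H_q(0,0)\xi\right)=\alpha_2\xi_1^2+\alpha_1\xi_2^2,\qquad\xi\in\R^2 .
\]
As $H$ is $C^1$, there is $\delta>0$ such that $\det D_0\ge c|D_0|^2$ whenever $|q|,|q'|,\|N\|\le\delta$. If instead $\delta\le|q|\le L$, then $|D_0|\le C$. In this case \eqref{eq:r} and \eqref{eq:close} give
\[
\det D_0=q_1r_2-q_2r_1+O(\varepsilon)=J(p)+O(\sqrt\varepsilon),
\]
because the terms containing $d(u)$ cancel. By \eqref{eq:J}, we again have $\det D_0\ge c|D_0|^2$ if $\varepsilon$ is small.

Finally, $D$ and $D_0$ differ only in the second column, by a vector of length $e=|r'-H(q',N)|$. Hence $\det D\ge c|D_0|^2-e|D_0|$, which implies the claim.
\end{proof}

The inequality in (ii) has strong consequences for maps of the plane. We use two classical facts. First, if $\int_{B_\rho}|Dw|^2\le C\rho^a$ for all small discs $B_\rho$, then $w$ is locally H\"older continuous with exponent $a/2$ and a controlled constant (Morrey's lemma). Second, a continuous map $w\in W^{1,2}_{\rm loc}$ on a connected open set with $\det Dw\ge c|Dw|^2$ is called quasiregular. By Stoilow's theorem it is a holomorphic function composed with a homeomorphism \citep[Section~5.5]{AIM}. In particular, it vanishes identically if it vanishes on a non-empty open set.

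\begin{lemma}\label{lem:qr}
\begin{enumerate}[(i)]
\item Let $w:B_{2h}\to\R^2$ be Lipschitz, with $|w|\le m$ and $\det Dw\ge c|Dw|^2-Cm^2/h^2$. Then
\[
\mathcal E(\rho):=\int_{B_\rho}|Dw|^2\le C'm^2(\rho/h)^a,\qquad\rho\le h,
\]
where $a\in(0,1/2]$ and $C'$ depend only on $c$ and $C$.
\item Let $w_n$ be uniformly bounded, locally Lipschitz maps on a connected open set, with $\det Dw_n\ge c|Dw_n|^2-e_n$ for a bounded sequence of numbers $e_n\ge0$. Then a subsequence converges locally uniformly. If $e_n\to0$ and the limit vanishes on a non-empty open set, then the limit is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\psi$ be a cutoff function in $B_{2h}$ which equals one on $B_h$ and has $|D\psi|\le2/h$. Integration by parts gives $\int\psi^2\det Dw\le2m\int\psi|D\psi||Dw|$. With the Cauchy--Schwarz inequality this yields $\mathcal E(h)\le C'm^2$.

By Stokes' theorem and Wirtinger's inequality on the circle, $\int_{B_\rho}\det Dw\le\rho\,\mathcal E'(\rho)/2$ for almost all $\rho$. We may assume $c\le1/4$, and we put $a=2c$. Then
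\[
\left(\rho^{-a}\mathcal E(\rho)\right)'\ge-2\pi C\rho^{1-a}m^2/h^2 ,
\]
and integration from $\rho$ to $h$ gives the claim.

(ii) By (i) and Morrey's lemma, a subsequence converges locally uniformly and weakly in $W^{1,2}_{\rm loc}$. The Jacobians then converge as distributions, and weighted integrals of $|Dw|^2$ are weakly lower semicontinuous. So the limit is quasiregular if $e_n\to0$.
\end{proof}

\section{Characterization of equilibria in the classical model}
\subsection{Uniqueness for exponential utilities}

\begin{theorem}\label{thm:unique}
In the classical model, let $U_i(y)=-e^{-\gamma_iy}$ with $\gamma_i\in[\gamma_-,\gamma_+]$, and assume (C). Then the constant pair $u^*$ is a regular equilibrium, with value functions\[
\Phi_i(t,x)=U_i\left(s_ix+g_i(u^*)(T-t)\right).
\]
Every regular equilibrium has these value functions and equals $u^*$ almost everywhere.
\end{theorem}

\begin{proof}
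We have $\mathcal L^u\Phi_i=-\gamma_i|\Phi_i|R_i(u)$. This vanishes at $u^*$ and is non-positive if $u_j=u_j^*$. Dynkin's formula gives the first statement.

Let $V$ belong to a regular equilibrium and put $w_i=(V_i-\Phi_i)/(\gamma_i|\Phi_i|)$. The two certainty equivalents differ by a Lipschitz function which vanishes at $T$, so $w$ is bounded and Lipschitz. The function $\mathcal L^uV_i/(\gamma_i|\Phi_i|)$ has the form \eqref{eq:G}, with $q=\partial_xw$, $r=\partial_tw$ and
\[
N_i(u)=\gamma_i\left(g_i(u^*)-s_id(u)\right)w_i+\Phi_i^{-1}\mathcal I^u(\Phi_iw_i).
\]
By Lemma~\ref{lem:bellman} this is a Nash triple almost everywhere. By Lemma~\ref{lem:jump}, $\|N\|\le C\sup_x|w(t,x)|$. It suffices to prove $w=0$, since then $u^*_i$ is the only maximizer of $G_i$.

Let $t_0$ be the smallest time such that $w=0$ on $[t_0,T]\times\R$, and suppose $t_0>0$. Extend $w$ by zero to all later times. With the imaginary unit $\mathrm i$, introduce
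\[
z=x+d(u^*)(t_0-t)+\mathrm i\sqrt{\alpha_1\alpha_2}\,(t_0-t),\qquad
W(z)=\sqrt{\alpha_2}\,w_1-\mathrm i\sqrt{\alpha_1}\,w_2 .
\]
Then $\det DW=\det(\partial_xw\,|\,\partial_tw)$, and the equation $\partial_tw=H_q(0,0)\partial_xw$ becomes $\bar\partial W=0$. Put $m(\tau)=\sup\{|W(z)|:\im z\le\tau\}$. We have $m(\tau)=0$ for $\tau\le0$, and $0<m(\tau)\le C\tau$ for small $\tau>0$.

We claim that almost everywhere, for small $\im z$,
\begin{align}
\det DW&\ge c|DW|^2-Cm(\im z)^2,\label{eq:A}\\
|\bar\partial W|&\le C\left(|DW|^2+m(\im z)\right).\label{eq:B}
\end{align}
The first inequality is Lemma~\ref{lem:det}(ii) with $q'=r'=0$. For exponential utilities $g$ is smooth near $u^*$, so $H(q,N)=H_q(0,0)q+O(|q|^2+\|N\|)$. This gives \eqref{eq:B} where $|\partial_xw|$ is small. Elsewhere \eqref{eq:B} holds because $DW$ is bounded.

\smallskip\noindent\emph{Step 1: $m(\tau)=O(\tau^l)$ for every $l$.}
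It suffices to show that $m(\tau)/m(2\tau)\to0$ as $\tau\downarrow0$. Otherwise there are $\tau_n\downarrow0$ and points $z_n$ with $0<\im z_n\le\tau_n$ and $|W(z_n)|\ge c\,m(2\tau_n)$. Consider
\[
W_n(z)=W(\re z_n+\tau_nz)/m(2\tau_n),\qquad\im z<2 .
\]
These maps are bounded by one and vanish on the lower half-plane. By \eqref{eq:A} they satisfy the hypothesis of Lemma~\ref{lem:qr}(ii) with $e_n=C\tau_n^2$. So a subsequence tends to zero locally uniformly. This is impossible, because each $|W_n|$ reaches $c$ on the segment $[0,\mathrm i]$.

\smallskip\noindent\emph{Step 2: $m\left(\tau-m(\tau)^{1/3}\right)\le m(\tau)/2$ for all small $\tau>0$.}
Put
\[
M=m(\tau),\qquad h=\sqrt M,\qquad\omega(z)=e^{(\tau-\im z)/h},\qquad S=\sup_{\im z\le\tau}\omega|W| .
\]
Then $S$ is finite, and $\omega(z)\,m(\im z)\le S$ for $\im z\le\tau$. By Step~1 we may assume $5h\le\tau\le1$. The constants below do not depend on $\tau$.

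Let $0\le\im\zeta\le\tau-3h$ and $m_0=m(\im\zeta+2h)$. Then $m_0\le h^2$, and $\omega m_0\le e^3S$ on $B_h(\zeta)$. Lemma~\ref{lem:qr}(i) and the Lipschitz bound give
\[
\mathcal E(\rho)\le C\min\{\rho^2,\ m_0^2(\rho/h)^a\},\qquad\rho\le h,
\]
for discs centred at $\zeta$. Splitting the following integral at $\rho=m_0h^{a/2}$, we get
\[
\int_{B_h(\zeta)}\frac{|DW|^2}{|z-\zeta|}=\frac{\mathcal E(h)}h+\int_0^h\frac{\mathcal E(\rho)}{\rho^2}\diff\rho\le Cm_0h^{a/2}.
\]
Consequently,
\begin{equation}\label{eq:cells}
\int_{B_h(\zeta)}\omega|DW|^2\le Ch^2S,\qquad
\int_{B_h(\zeta)}\frac{\omega|DW|^2}{|z-\zeta|}\le Ch^{a/2}S .
\end{equation}

Fix $z_0$ with $0<\im z_0\le\tau-4h$. Let $\chi$ be a cutoff function of $\im z$ which equals one below $\tau-4h$ and zero above $\tau-3h$, with $|\chi'|\le2/h$. The function
\[
F(z)=\chi\,W(z)\,e^{(\tau+\mathrm iz)/h}\,\frac{2\mathrm i\tau}{z-z_0+2\mathrm i\tau}
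\]
is Lipschitz, decays at infinity and is supported in $\Sigma=\{0\le\im z\le\tau-3h\}$. Its last two factors are holomorphic on $\Sigma$, and the exponential has modulus $\omega$. The Cauchy--Pompeiu formula and \eqref{eq:B} give
\[
\omega(z_0)|W(z_0)|\le C\int_\Sigma\omega\left(|\chi'||W|+m(\im z)+|DW|^2\right)k(z),
\]
where
\[
k(z)=\frac{\tau}{|z-z_0|\,(\tau+|z-z_0|)} .
\]

The integral of $k$ over $\{|\im z|\le\tau\}$ is at most $C\tau$. On the support of $\chi'$ we have $\omega|\chi'||W|\le CM/h=Ch$. So the first two terms contribute at most $Ch+C\tau S$.

For the third term, the disc $B_h(z_0)$ contributes at most $Ch^{a/2}S$ by \eqref{eq:cells}. Outside this disc, $k$ is comparable to
\[
\tilde k(z)=\frac{\tau}{(h+|z-z_0|)(\tau+|z-z_0|)}\le k(z),
\]
which varies by a bounded factor on every disc of radius $h$. Cover $\Sigma$ by such discs, with centres in $\Sigma$ and bounded overlap. By the first bound in \eqref{eq:cells}, the remaining contribution is at most $CS\int_{|\im z|\le\tau}\tilde k\le C\tau S$.

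On $\{\tau-4h\le\im z\le\tau\}$ we have $\omega|W|\le e^4M$. Altogether,
\[
S\le e^4M+Ch+C(\tau+h^{a/2})S,
\]
so $S\le1$ for small $\tau$. It follows that $m(\tau-h\log(2/M))\le M/2$. Since $h\log(2/M)\le M^{1/3}$ for small $M$, Step~2 is proved.

\smallskip\noindent\emph{Step 3.}
By Step~1 we can choose a small $\tau_0>0$ with $10\,m(\tau_0)^{1/3}\le\tau_0$. Put $\tau_{n+1}=\tau_n-m(\tau_n)^{1/3}$. Since $\sum_{n\ge0}2^{-n/3}<5$, Step~2 gives by induction that $m(\tau_n)\le2^{-n}m(\tau_0)$ and $\tau_n\ge\tau_0/2$. Hence $m(\tau_0/2)=0$, which contradicts the choice of $t_0$.
\end{proof}

\subsection{Non-existence when a risk aversion jumps}
The same rigidity restricts the terminal data. The next result applies, for instance, to an insurer whose risk aversion switches to a slightly higher level as soon as it falls behind.

\begin{theorem}\label{thm:none}
In the classical model, let $U_1,U_2\in\mathcal U$ and assume (C) at every lead. Suppose that $h_1''$ and $h_2''$ have left and right limits at some point $x_1$, and that these limits differ for at least one insurer. Then there is no regular equilibrium, for any $T>0$.
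\end{theorem}

\begin{proof}
Suppose that $V$ belongs to a regular equilibrium. Fix $x_0\in\R$, form $g$ and $u^*$ at this lead, and write $z=(x-x_0,t-T)$. Put
\[
w_i=\frac{V_i-h_i(x_0)}{U_i'(s_ix_0)}-s_i(x-x_0)-g_i(u^*)(T-t),
\]
and extend $w$ to $t>T$ by $w(t,x)=w(T,x)$. It is Lipschitz near $z=0$ and vanishes at that point. For almost all $(t,x)$ with $t<T$, Lemma~\ref{lem:bellman} shows that $(\partial_xw,\partial_tw,N)$ is a Nash triple, where
\[
N_i(u)=\frac{\mathcal I^uV_i(t,x)-\mathcal I^uh_i(x_0)}{U_i'(s_ix_0)} .
\]
Regularity and \eqref{eq:U} give, for small $|z|$,
\begin{equation}\label{eq:dom}
|V_i(t,x+y)-h_i(x_0+y)|\le C|z|\,e^{\gamma_+|y|},\qquad y\in\R .
\end{equation}
Thus $\|N\|\le C|z|$ by Lemma~\ref{lem:jump}.

\smallskip\noindent\emph{Step 1: first order.}
Near $z=0$ we have $\det Dw\ge c|Dw|^2-C|z|^2$. For $t<T$ this is Lemma~\ref{lem:det}(ii) with $q'=r'=0$. For $t>T$ it holds because $\det Dw=0$ and $|Dw|\le C|z|$.

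Apply Lemma~\ref{lem:qr}(ii) to $w(\rho z)/\rho$ on $B_2$, with $\rho\to0$. Every limit vanishes for $t>T$, hence everywhere. So $w=o(|z|)$. As $x_0$ was arbitrary, $V$ is differentiable, relative to $\{t\le T\}$, at every point of the terminal line.

\smallskip\noindent\emph{Step 2: second order.}
Now take $x_0=x_1$ and write $z=(\xi,\eta)$. For each fixed $y$, Step~1 gives a first-order expansion of $V(t,x+y)$ at $z=0$. By \eqref{eq:dom} and the last part of Lemma~\ref{lem:jump}, there are $N^x,N^t\in C^2(I)$ such that
\[
N=\xi N^x+\eta N^t+o(|z|)\quad\text{in }C^2(I),\qquad\eta\le0 .
\]
Let $a_0\in\R^2$ be the right limit of $\partial_x^2w(T,\cdot)$ at $x_1$. With the derivatives of $H$ taken at zero, define
\[
a_1=H_qa_0+H_NN^x,\qquad a_2=H_qa_1+H_NN^t,\qquad
\Pi=\tfrac12a_0\xi^2+a_1\xi\eta+\tfrac12a_2\eta^2 .
\]
Then $\partial_t\Pi-H(\partial_x\Pi,N)=o(|z|)$.

Put $\Delta=w-\Pi$ for $\eta\le0$, and $\Delta(\xi,\eta)=\Delta(\xi,0)$ for $\eta>0$. On the line $\eta=0$, the derivative $\partial_\xi\Delta$ is $o(|\xi|)$ for $\xi>0$. For $\xi<0$ it equals $a_*\xi+o(|\xi|)$, where $a_*\neq0$ by assumption. Together with Lemma~\ref{lem:det}(ii) for $\eta<0$, this gives
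\[
\det D\Delta\ge c|D\Delta|^2-e(z).
\]
Here $e(z)=O(|z|^2)$, and $e(z)=o(|z|^2)$ outside the quadrant $Q=\{\xi\le0\le\eta\}$.

\smallskip\noindent\emph{Step 3: contradiction.}
Let $m(\rho)=\sup_{B_\rho}|\Delta|$. Since $a_*\ne0$, we have $m(\rho)\ge c\rho^2$ for small $\rho$. There are therefore $\rho_n\to0$ with $m(2\rho_n)\le8m(\rho_n)$, as otherwise $m(\rho)=O(\rho^3)$.

Consider the maps $\Delta(\rho_nz)/m(2\rho_n)$ on $B_2$. They satisfy the hypothesis of Lemma~\ref{lem:qr}(ii), with bounded $e_n$ on $B_2$ and with $e_n\to0$ on the connected set $B_2\setminus Q$. A subsequence converges locally uniformly on $B_2$, and the modulus of the limit reaches $1/8$ on the closed unit disc.

The limit vanishes where $\xi,\eta>0$, so it vanishes on $B_2\setminus Q$. It is continuous and does not depend on $\eta$ for $\eta\ge0$. Hence it vanishes on all of $B_2$, a contradiction.
\end{proof}

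\begin{remark}
The inequalities \eqref{eq:C} were used only for $p_i<\underline p_i$. By \eqref{eq:close}, this case does not occur if $\|N\|$ is small and the retentions are bounded away from $\lu$. So if we assume only $u^*\in(\lu,1)^2$, both theorems remain true for regular equilibria with $\inf\hat u_i>\lu$.
\end{remark}

\section{Equilibria of the diffusion approximation}
\subsection{A continuum of regular equilibria}
We now consider \eqref{eq:diff} with $\lu>0$. Both insurers will buy maximal cover while the lead lies in a fine system of intervals, and none otherwise. An insurer who retains more inside an interval raises the variance, and so ends the favourable phase sooner. Outside, both want to return quickly and prefer a high variance. For this incentive to persist up to the horizon, the intervals must shrink as $t\uparrow T$.

Fix $v\in(\lu,1)$, and define $\phi\in(0,1)$ by $\phi/\lu^2+1-\phi=1/v^2$. For $0<\varepsilon\le1$ and $l\ge0$ put
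\[
t_l=T(1-2^{-l}),\qquad P_l=\varepsilon(t_{l+1}-t_l).
\]
Let $\psi:[0,1]\to[0,1]$ be smooth and non-decreasing, equal to zero near $0$ and to one near $1$. For $t\in[t_l,t_{l+1})$ let $\psi_t=\psi\left((t-t_l)/(t_{l+1}-t_l)\right)$. We define $O_t$ as the union of the open intervals
\begin{itemize}
\item of length $\phi P_l(1-\psi_t/2)$, centred at the points of $P_l\mathbb Z$, and
\item of length $\phi P_l\psi_t/2$, centred at the points of $P_l(\mathbb Z+\frac12)$.
\end{itemize}
These intervals are disjoint and fill the fraction $\phi$ of each period. The definitions fit together at the times $t_l$. Put $O_T=\emptyset$ and
\begin{equation}\label{eq:strategy}
\hat u(t,x)=\begin{cases}\lu,&x\in O_t,\\1,&x\notin O_t.\end{cases}
\end{equation}

\begin{theorem}\label{thm:diff}
In the diffusion model \eqref{eq:diff}, let $0<\lu<v<1$ and
\begin{equation}\label{eq:range}
b\,\lu<\gamma_-\sigma^2v^2,\qquad\gamma_+\sigma^2v^2<b .
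\end{equation}
There are $\varepsilon_0,C>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $U_1,U_2\in\mathcal U$, the pair $(\hat u,\hat u)$ is a regular equilibrium. Its certainty equivalents differ from those of the constant retentions $(v,v)$ by at most $C\sqrt\varepsilon$, uniformly on $[0,T]\times\R$.
\end{theorem}

\begin{proof}
The sets $O_t$ are symmetric, so it suffices to treat insurer 1. Subscripts denote derivatives. Put $\nu=\sigma^2v^2$ and $\kappa=1/(\sigma^2\hat u^2)$. The mean of $\kappa(t,\cdot)$ over a period is $1/\nu$. We will construct a solution of
\begin{equation}\label{eq:heat}
\kappa V_t+V_{xx}=0
\end{equation}
with $V(T,\cdot)=U_1$ and $0\le b\,\lu\,V_x\le V_t\le bV_x$.

\smallskip\noindent\emph{Step 1: a corrector.}
Let $\Psi(t,\cdot)$ be the periodic function with mean zero and $\Psi_{xx}=\kappa-1/\nu$. For $t\in[t_l,t_{l+1})$,
\[
\Psi(t,x)=\frac{\lu^{-2}-1}{\sigma^2}\int_{O_t\cap[0,P_l)}\Gamma(x-y)\diff y ,
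\]
where $\Gamma$ is the $P_l$-periodic Green function of $\partial_x^2$ with mean zero. It satisfies $|\Gamma|\le P_l$ and $|\Gamma'|\le1$. Each period contains at most four endpoints of $O_t$. They have speed $O(\varepsilon)$ and acceleration $O(\varepsilon^2/P_l)$. Differentiating the integral, we get
\begin{equation}\label{eq:Psi}
|\Psi|+|\Psi_t|+|\Psi_x|\le CP_l\le C\varepsilon,\qquad|\Psi_{tx}|+|\Psi_{tt}|\le C\varepsilon .
\end{equation}
Extend $\Psi$ by zero for $t\ge T$ and by $\Psi(0,\cdot)$ for $t\le0$. It is then $C^1$ with a Lipschitz gradient on $\R^2$.

Let $\Psi^n$ be mollifications of $\Psi$ which average over strictly later times, so that they vanish near $t=T$. They satisfy the bounds $C\varepsilon$ in \eqref{eq:Psi}. The functions $\kappa^n=1/\nu+\Psi^n_{xx}$ are smooth, periodic in $x$ and take values in $[\sigma^{-2},(\sigma\lu)^{-2}]$. They converge to $\kappa$ almost everywhere on $[0,T]\times\R$.

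Until we pass to the limit, we work with $\kappa^n$ and $\Psi^n$ and drop the index. All solutions below are smooth and grow at most exponentially, together with their derivatives, so the maximum principle applies. The constants do not depend on $n$ or $\varepsilon$.

\smallskip\noindent\emph{Step 2: exponential utilities.}
Let $\gamma\in\{\gamma_-,\gamma_+\}$, and let $V^\gamma$ solve \eqref{eq:heat} with terminal value $-e^{-\gamma x}$. Both $Z=-V^\gamma$ and $Z=e^{\Psi_t}V^\gamma_t/(\gamma^2\nu)$ solve a problem
\[
\kappa Z_t+Z_{xx}+a_1Z_x+a_0Z=0,\qquad Z(T,x)=e^{-\gamma x},\qquad|a_0|+|a_1|\le C\varepsilon .
\]
In the first case $a_0=a_1=0$. In the second case we differentiate \eqref{eq:heat} in $t$. The terms containing $\kappa_t=\Psi_{txx}$ cancel, and we obtain $a_1=-2\Psi_{tx}$ and $a_0=\Psi_{tx}^2-\kappa\Psi_{tt}$.

Consider the functions
\[
Z^\pm=\exp\left(-\gamma x+\gamma^2\nu(T-t+\Psi)\pm C'\varepsilon(T-t)\right).
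\]
Since $\nu\Psi_{xx}=\nu\kappa-1$, the operator above maps $Z^\pm$ to $(\mp C'\kappa\varepsilon+O(\varepsilon))Z^\pm$. For large $C'$ we therefore have $Z^-\le Z\le Z^+$. With $Z^0=e^{-\gamma x+\gamma^2\nu(T-t)}$, this gives
\[
V^\gamma=-(1+O(\varepsilon))Z^0,\qquad V^\gamma_t=\gamma^2\nu(1+O(\varepsilon))Z^0 .
\]
By \eqref{eq:heat}, $|V^\gamma_{xx}|\le CZ^0$. A difference quotient with step $\sqrt\varepsilon$ now shows that $V^\gamma_x=\gamma(1+O(\sqrt\varepsilon))Z^0$. Hence
\begin{equation}\label{eq:beta}
\beta^\gamma:=V^\gamma_t/V^\gamma_x=\gamma\nu+O(\sqrt\varepsilon).
\end{equation}
The function $\beta^\gamma$ is smooth and periodic in $x$, because $e^{\gamma x}V^\gamma$ is. It equals $\gamma\nu$ at time $T$.

\smallskip\noindent\emph{Step 3: general utilities.}
Let $U$ be the $n$-th member of a sequence of mollifications of $U_1$. It belongs to $\mathcal U$, since the inequalities $\gamma_-U'\le-U''\le\gamma_+U'$ are linear. Let $V$ solve \eqref{eq:heat} with terminal value $U$. The maximum principle gives $-Ce^{\gamma_+|x|}\le V<0<V_x$.

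For $\beta=\beta^\gamma$ put $Z=V_t-\beta V_x$. Differentiating \eqref{eq:heat}, we find
\[
\kappa Z_t+Z_{xx}=\varrho V_t-(\kappa\beta_t+\beta_{xx})V_x,\qquad\varrho=\beta\kappa_x+2\kappa\beta_x-\kappa_t .
\]
For $V=V^\gamma$ we have $Z=0$, which shows that $\kappa\beta_t+\beta_{xx}=\varrho\beta$. So in general $\kappa Z_t+Z_{xx}=\varrho Z$, where $\varrho$ is bounded for fixed $n$. Thus $Z$ keeps the sign of its terminal value $\nu(-U''-\gamma U')$. By \eqref{eq:beta},
\[
(\gamma_-\nu-C\sqrt\varepsilon)V_x\le V_t\le(\gamma_+\nu+C\sqrt\varepsilon)V_x .
\]
By \eqref{eq:range} there is $\varepsilon_0>0$, independent of $U_1$, such that for $\varepsilon\le\varepsilon_0$
\begin{equation}\label{eq:incentive}
0\le b\,\lu\,V_x\le V_t\le bV_x .
\end{equation}

In particular $|V_{xx}|\le CV_x$. Integration over $[x,\infty)$, together with $V<0$, gives $V_x\le C|V|$. Hence $V_t$, $V_x$ and $V_{xx}$ are all bounded by $C|V|$, uniformly in $n$. Along a subsequence, $V$ converges locally uniformly and these derivatives converge locally weakly$^*$. The limit, again called $V$, has terminal value $U_1$. It satisfies \eqref{eq:heat} with the original $\kappa$, as well as \eqref{eq:incentive} and the derivative bounds, almost everywhere.

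\smallskip\noindent\emph{Step 4: verification.}
Let insurer 2 follow $\hat u$ while insurer 1 retains $u$. By \eqref{eq:heat},
\[
V_t+b(u-\hat u)V_x+\frac{\sigma^2}2(u^2+\hat u^2)V_{xx}=(u-\hat u)\left(bV_x-\frac{u+\hat u}{2\hat u^2}V_t\right).
\]
If $\hat u=\lu$, then $u\ge\hat u$ and the last bracket is at most $bV_x-V_t/\lu\le0$. If $\hat u=1$, then $u\le\hat u$ and the bracket is at least $bV_x-V_t\ge0$. So the expression is non-positive, and it vanishes for $u=\hat u$.

It\^o's formula holds for continuous functions with locally bounded weak derivatives $V_t,V_x,V_{xx}$, along It\^o processes with bounded, uniformly nondegenerate coefficients \citep[Section~2.10]{Kr}. Such processes spend no time in null sets and have all exponential moments. This proves both parts of Definition~\ref{def:eq}.

The bounds $|V_t|+|V_x|\le C|V|$ and \eqref{eq:U} show that $U_1^{-1}(V)$ is Lipschitz. For $t<T$, the function $\hat u$ is continuous off a locally finite family of curves. So the equilibrium is regular.

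\smallskip\noindent\emph{Step 5: payoffs.}
In equilibrium, $X$ is a martingale with $\diff\langle X\rangle=2\sigma^2\hat u^2\diff s$. We apply It\^o's formula to $\Psi$. Since $\Psi_{xx}/\kappa=1-\hat u^2/v^2$, \eqref{eq:Psi} gives
\[
\E\left|\int_t^T(\hat u^2-v^2)\diff s\right|\le C\varepsilon .
\]
Write $X-x$ as a time change of a Brownian motion $B$. Then $X_T$ is within $C\sqrt\varepsilon$ of $x+B_{2\nu(T-t)}$ in $L^2$, and the latter has the law of the terminal lead under $(v,v)$. Both times are at most $2\sigma^2T$. By \eqref{eq:U} and the Cauchy--Schwarz inequality, the expected utilities differ by at most $C\sqrt\varepsilon\,U_1'(x)$. Both certainty equivalents lie within a bounded distance of $x$, so they differ by at most $C\sqrt\varepsilon$.
\end{proof}

Condition \eqref{eq:range} is open in $v$, and different values of $v$ give different fractions $\phi$. So there is a continuum of equilibria as soon as it holds for one $v$.

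\begin{remark}\label{rem:interval}
Let both utilities be exponential with parameter $\gamma$, and suppose $u_\infty:=b/(\gamma\sigma^2)\in(\lu,1)$. The usual equilibrium is the constant retention $u_\infty$. It lowers each certainty equivalent by $b\,u_\infty$ per unit of time. By Theorem~\ref{thm:diff} with $\gamma_\pm=\gamma$, every such cost in $(b\,\lu,b)$ is approximated by exact equilibria. By Jensen's inequality, the two certainty equivalents never have a positive sum. So the best of these equilibria become efficient as $\lu\to0$.
\end{remark}

\subsection{Comparison of the two models}

\begin{corollary}\label{cor}
Let the portfolios be identical, and let $\gamma>0$ be such that \eqref{eq:density} holds for some $\gamma'>\gamma$. Suppose that $u_\infty=b/(\gamma\sigma^2)$ satisfies
\begin{equation}\label{eq:limitC}
0<\lu<u_\infty<1,\qquad2u_\infty^2+2u_\infty(1-\lu)>1+\lu^2 .
\end{equation}
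This holds, for instance, if $0<\lu\le1/3$ and $1/2\le u_\infty<1$. Then there are $\gamma_-<\gamma<\gamma_+$ and $n_0$ such that the following holds for all $U_1,U_2\in\mathcal U$.
\begin{enumerate}[(i)]
\item If both utilities are exponential, each scaled model with $n\ge n_0$ has exactly one regular equilibrium, up to null sets.
\item If a risk aversion jumps as in Theorem~\ref{thm:none}, no scaled model with $n\ge n_0$ has a regular equilibrium.
\item The diffusion approximation has a continuum of regular equilibria.
\end{enumerate}
\end{corollary}

\begin{proof}
For every $U\in\mathcal U$ and all $y,y'\in\R$,
\[
\frac{1-e^{-\gamma_+y'}}{\gamma_+}\le\frac{U(y+y')-U(y)}{U'(y)}\le\frac{1-e^{-\gamma_-y'}}{\gamma_-} .
\]
So at every lead, the function $g_i$ of the $n$-th model lies between the corresponding functions for the exponential utilities with parameters $\gamma_\pm$. By Taylor's formula, these converge uniformly on $A^2$ to $b(u_i-u_j)-\gamma_\pm\sigma^2(u_1^2+u_2^2)/2$. For $\gamma_\pm$ close to $\gamma$ and large $n$, the function $g_i$ is therefore close to
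\[
g_i^\infty(u)=\gamma\sigma^2\left(u_\infty(u_i-u_j)-\tfrac12(u_1^2+u_2^2)\right),
\]
uniformly in $u$, the lead and the utilities. In particular $u_i^*$ is close to $u_\infty$.

For $g^\infty$, the inequalities \eqref{eq:C} are strict at both endpoints of $A$ by \eqref{eq:limitC}. Thus (C) holds at every lead, and Theorems~\ref{thm:unique} and~\ref{thm:none} give (i) and (ii). For $\gamma_\pm$ close to $\gamma$, \eqref{eq:range} holds with $v=u_\infty$, which gives (iii).
\end{proof}

In the setting of Remark~\ref{rem:interval}, under \eqref{eq:limitC}, the cost of the unique regular equilibrium of the $n$-th model tends to $b\,u_\infty$. No other cost in $(b\,\lu,b)$ is a limit of regular equilibria of the scaled models.

\section{A numerical example}
Let both portfolios have intensity $1$ and exponential claims with mean $1$, and let $\theta=0.12$. These are the values which \cite{ET} use for their first insurer. We take $\lu=0.1$ and exponential utilities with $\gamma=0.1$.

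In the classical model, $u_i^*=(1-1.12^{-1/2})/\gamma\approx0.551$, and
\[
g_1(u^*)\approx-0.061,\qquad g_1(0.1,0.1)\approx-0.002,\qquad g_1(1,0.1)\approx-0.004 .
\]
So (C) holds. In the only regular equilibrium, each insurer bears a cost of about $0.061$ per unit of time.

In the diffusion approximation, $b=0.12$ and $\sigma^2=2$. The usual equilibrium has retention $0.6$ and cost $0.072$. Theorem~\ref{thm:diff} adds equilibria whose costs are dense in $(0.012,0.12)$. For $v=0.25$ and small $\varepsilon$, the sets $O_t$ cover about $15\%$ of the line, and the lead spends about $95\%$ of the time in them. The cost is then close to $0.0125$, about a fifth of the cost in the model being approximated.

\end{document}
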